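# Minimax Bias Learning for Average Reward Reinforcement Learning and the Price of Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias function of an average reward Markov decision process (MDP) can be learned without any problem parameter as input by sending a discount factor to one. Jin et al. (2024a) obtain error $\widetilde O((1+B)T^{-1/9})$ in this way from $T$ samples per state-action pair, where $B$ bounds the remainder of the vanishing-discount expansion. We determine how far this guarantee can be improved by any algorithm. Consider synchronous sampling with $S\ge4$ states, $A$ actions, $B\ge256$, accuracy $\epsilon\le\sqrt B/400$ and failure probability $\delta\le1/16$. We show that the minimax sample complexity is (i) $\Theta(SAB^{5/2}\epsilon^{-4}\log(SA/\delta))$ when the optimal average reward does not depend on the initial state, and (ii) $\Theta(SAB^{3}\epsilon^{-5}\log(SA/\delta))$ for general MDPs. For $\epsilon\le1$, a single model-free algorithm with no MDP-dependent input attains both bounds up to logarithmic factors. Some logarithmic loss is unavoidable. In setting (i), no estimator has expected error within a constant factor of minimax both for bounded $B$ and for $B=T^\beta$, $0<\beta<1/2$, and the exact price is a factor of order $(\log T)^{1/4}$.

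## 1 Introduction

In **average reward** reinforcement learning (RL), the bias function plays the role that the Q-function plays under discounting. It ranks actions and measures the lasting advantage of one state over another. It is harder to learn, because the Bellman operator that defines it is not a contraction. A classical remedy is to solve discounted problems with longer and longer horizons (Blackwell, 1962; Hordijk and Tijms, 1975).

Jin et al. (2024a) turned this remedy into a **feasible** learning algorithm, meaning one that takes no unknown parameter as input. Their guarantee for the bias function has an unusual feature: the mixing time does not appear in it. The dynamics enter only through a constant $B$, which bounds the error at discount factor $\alpha$ by $(1-\alpha)B$ (their Lemma 5.1). Their Theorem 5.2 gives accuracy $\epsilon$ with $\widetilde O(SAB^9\epsilon^{-9})$ samples for $B\ge1$, and they invite improvements of their bounds.

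Later work reached the parametric order $\epsilon^{-2}$, but it pays for the mixing behavior of every policy. That can be arbitrarily poor while $B$ stays bounded. The following question has therefore remained open:

> *How many samples does it take to learn the bias function in terms of $B$, and does a feasible algorithm need more than one that knows $B$?*

We answer both parts. The exponent $9$ can be lowered to $4$ and no further. Feasibility is almost free, but it has a logarithmic price.

### 1.1 Related Work

**Bias learning under mixing conditions.** For unichain MDPs with averaging time $t_{\rm avg}$, Chen et al. (2026) show that learning the bias function up to an additive constant takes $\widetilde\Theta(SAt_{\rm avg}^3\epsilon^{-2})$ samples. Zurek and Chen (2026b) give a similar upper bound in terms of a uniform deviation parameter. Wang et al. (2023) prove a cubic lower bound for span-seminorm estimation in discounted mixing MDPs. None of these parameters is bounded by a function of $B$.

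**Bias learning without mixing conditions.** A bound on the bias span does not suffice, since the span itself cannot be estimated with a number of samples depending only on it (Tuynman et al., 2024). Boone and Tuynman (2025) study when bias-optimal policies can be identified. To our knowledge, no lower bound in terms of $B$ was known, nor any improvement of the upper bound of Jin et al. (2024a) in terms of $B$.

**Feasible average reward RL.** For policy learning, Zurek and Chen (2025) attain the minimax rate up to logarithms by choosing the discount factor from data. Lee et al. (2025) and Jiao et al. (2026) give feasible model-free methods. Zamir et al. (2026) show that prior knowledge matters for the burn-in cost of regret minimization. These works concern policies and average rewards, not the bias function.

**Tools from elsewhere.** Our adaptation rule is a variant of the methods of Lepski (1990) and Goldenshluger and Nemirovski (1997), which Su et al. (2020) brought to RL. Our proof that adaptation has a price follows the constrained risk argument of Brown and Low (1996). The condition on $B$ resembles a source condition in inverse problems (Engl et al., 1996). We use Richardson extrapolation in the discount factor; see Tang et al. (2021) for related expansions. Our model-free solver is a two-sided form of truncated variance-reduced value iteration (Jin et al., 2024b). Sharp span-based bounds for the discounted plug-in estimator are due to Zurek and Chen (2026a); we include a short proof of the version we need.

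### 1.2 Our Contributions

First, we find the minimax sample complexity in terms of $B$, up to absolute constants, for MDPs whose optimal average reward is constant. In the parameter range stated in the abstract it is $SAB^{5/2}\epsilon^{-4}\log(SA/\delta)$ (Theorems 3.1 and 3.2). The lower bound uses MDPs with strictly positive transition probabilities, so it applies in the setting of Jin et al. (2024a). Their abstract displays the bound $\widetilde O(SAB/\epsilon^9)$. If $B$ there is the constant of their Lemma 5.1, no algorithm achieves this linear dependence.

Second, we give a feasible algorithm with $O(SA)$ memory that attains the minimax rate up to logarithms for $\epsilon\le1$ (Theorem 3.4). Its horizon grows, as in Jin et al. (2024a), but it changes its estimate only when a longer horizon contradicts it. With a model-based solver in place of the model-free one, it pays exactly the price of feasibility that we prove to be necessary (Theorem 3.5).

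Finally, we show how the answer depends on the model. If the additive constant in the bias must also be learned, the exponent $4$ persists in rapidly mixing two-state MDPs (Theorem 3.3). If the optimal average reward may depend on the state, the exponent becomes $5$, and the same algorithm attains it up to logarithms (Theorem 5.1).

## 2 Problem Setup

Let $\mathcal M=(\mathcal S,\mathcal A,P,r)$ be a finite MDP with known rewards $r(s,a)\in[0,1]$ and unknown kernel $P$. We write $\mathrm{sp}(v)=\max v-\min v$. For a horizon $L\ge1$ we put $\alpha=1-1/L$. The unscaled optimal discounted functions are defined by
$$q_L=r+\alpha Pv_L,\qquad v_L(s)=\max_a q_L(s,a).$$

Some deterministic policy is optimal for all large $L$. Its Laurent expansion (Blackwell, 1962; Puterman, 2014, Chapters 8 and 10) gives
$$v_L=LJ^*+v^*+O(1/L).$$
Here $J^*\in[0,1]^{\mathcal S}$ is the optimal average reward, or gain, and $v^*$ is the optimal bias. We set $q^*=r-PJ^*+Pv^*$.

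The gain is constant in every weakly communicating MDP, and in particular whenever the mixing time is finite. In that case, letting $L\to\infty$ gives the Bellman equation $v^*(s)=\max_a q^*(s,a)$. We stack
$$f_L=(v_L,q_L),\qquad f^*=(v^*,q^*),\qquad g^*=(J^*,PJ^*).$$

**Learning objective.** An algorithm with output $\hat f=(\hat v,\hat q)$ is *$(\epsilon,\delta)$-accurate* on a class of MDPs if, on each member, $\|\hat f-f^*\|_\infty\le\epsilon$ with probability at least $1-\delta$. It is *$(\epsilon,\delta)$-accurate up to a constant* if the same holds for the smaller loss
$$\mathrm{err}(\hat v)=\min_{t\in\mathbb R}\|\hat v-v^*-t\mathbf 1\|_\infty .$$
Theorem 5.2 of Jin et al. (2024a) is a guarantee of the second kind. Our upper bounds are of the first kind, and our lower bounds, except Theorem 3.3, hold even for the second.

### 2.1 Sampling Scheme

A *sweep* draws one independent next state from $P(\cdot\mid s,a)$ for every pair $(s,a)$. A synchronous algorithm uses $T$ sweeps, hence $SAT$ samples. An adaptive algorithm makes at most $N$ queries, each at a pair of its choice. Algorithms may be randomized.

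### 2.2 The constant $B$ and related notions

**Definition 2.1.** $B(\mathcal M)=\sup_{L\ge1}L\,\|f_L-Lg^*-f^*\|_\infty$.

This quantity is finite for every finite MDP. For constant gain it is the smallest constant allowed in Lemma 5.1 of Jin et al. (2024a). Among MDPs with at most $S$ states and $A$ actions, we define three classes:

- $\mathcal G(B)$ consists of those with $B(\mathcal M)\le B$.
- $\mathcal C(B)$ consists of the members of $\mathcal G(B)$ with constant gain.
- $\mathcal C(B,H)$ consists of the members of $\mathcal C(B)$ with $\mathrm{sp}(v^*)\le H$.

We also write $W_L=\max\{1,\mathrm{sp}(v_L)\}$, so that $W_L\le L$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Lemma 2.2.** *If $\mathcal M\in\mathcal G(B)$ with $B\ge1$, then $\|v^*\|_\infty\le2\sqrt B$. If $\mathcal M\in\mathcal C(B,H)$ with $H\ge1$, then $W_L\le2H$ for all $L$.*

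The proof is in Appendix A.1. It follows that, for $B\ge1$,
$$\mathcal C(B,\sqrt B)\subseteq\mathcal C(B)\subseteq\mathcal C(B,4\sqrt B).\tag{1}$$

## 3 Minimax Rates and a Feasible Algorithm

### 3.1 Theory for known $B$

We begin with the lower bound, which is proved in Section 4.1.

**Theorem 3.1.** *Let $S\ge4$, $A\ge1$, $H\ge16$, $B\ge H^2$, $0<\epsilon\le H/400$ and $0<\delta\le1/16$. Suppose an algorithm is $(\epsilon,\delta)$-accurate up to a constant on $\mathcal C(B,H)$. If it is synchronous, then*
$$T\ge c\,\frac{B^2H}{\epsilon^4}\log\frac{SA}{\delta}.$$
*If it is adaptive, then $N\ge c\,SAB^2H\epsilon^{-4}\log(1/\delta)$. Both bounds hold even if accuracy is required only on members of the class whose transition probabilities are all positive.*

Two discounted problems suffice to match the synchronous bound. The *plug-in solver* returns the optimal discounted functions $\hat f_L$ of the empirical MDP built from all $T$ sweeps.

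**Theorem 3.2.** *Let $B,H\ge1$, $0<\epsilon\le B$, $0<\delta\le1/2$ and $L=6B/\epsilon$. If $T\ge CB^2H\epsilon^{-4}\log(SA/\delta)$, then the plug-in estimate $2\hat f_L-\hat f_{2L}$ is $(\epsilon,\delta)$-accurate on $\mathcal C(B,H)$.*

The proof is in Section 4.2. By (1), the two theorems show that the synchronous minimax sample complexity on $\mathcal C(B)$ is
$$\Theta\Big(\frac{SAB^{5/2}}{\epsilon^4}\log\frac{SA}\delta\Big)\qquad\text{for } S\ge4,\ B\ge256,\ \epsilon\le\sqrt B/400,\ \delta\le1/16 .$$

The hard instances explain the exponent. Two groups of states communicate once every $B/\epsilon$ steps. A difference of $\epsilon^2/B$ between their average rewards then shifts the bias by $\epsilon$. Detecting this difference takes about $H/(\epsilon^2/B)^2$ sweeps.

These instances mix in time $O(B/\epsilon)$, so they do not contradict the $\epsilon^{-2}$ bounds recalled in Section 1.1. For $v^*$ itself, including its additive constant, even rapid mixing does not help.

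**Theorem 3.3.** *Let $H,B,\epsilon,\delta$ be as in Theorem 3.1. There are two MDPs in $\mathcal C(B,H)$ with two states and two actions, in which every stationary policy has mixing time at most $H$, such that any synchronous algorithm that is $(\epsilon,\delta)$-accurate on both needs $T\ge cB^2H\epsilon^{-4}\log(1/\delta)$.*

Here the mixing time is the time needed to come within total variation distance $1/4$ of stationarity from every state. The proof is in Appendix A.5.

### 3.2 Clipped Dynamic Horizon Framework

We now remove the knowledge of $B$. Each horizon produces an interval for every coordinate of $f^*$. Short horizons give narrow intervals that may miss the target, and long horizons give wide intervals that nearly contain it. We visit the horizons in increasing order and move the estimate only as far as each interval requires. Below, $\mathrm{clip}(x,a,b)$ is the entrywise projection of $x$ onto $[a,b]$.

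**Algorithm 1: Clipped Dynamic Horizon Learning**

*Input:* $T$, $\delta$, and a discounted solver with its constant $\Lambda$.

1. Set $\mathcal L=\{L\in\{1,2,4,\dots\}:64\Lambda L^2\le T\}$ and $\hat f=0$.
2. For $L\in\mathcal L$ in increasing order:
   - Obtain $\hat f_L$ and $\hat f_{2L}$, solving each horizon only once.
   - For $L'\in\{L,2L\}$, set $\sigma_{L'}=L'\sqrt{2\Lambda\max\{1,\mathrm{sp}(\hat v_{L'})\}/T}$.
   - Set $b_L=2\hat f_L-\hat f_{2L}$ and $w_L=2\sigma_L+\sigma_{2L}$.
   - Update $\hat f\leftarrow\mathrm{clip}(\hat f,\,b_L-w_L,\,b_L+w_L)$.
3. Return $\hat f$.

Let $\ell=\log(4SAT/\delta)$ and $K=\lceil\log_2T\rceil$, with $T\ge2$. For the plug-in solver we take $\Lambda=25\ell$. For the following model-free solver we take $\Lambda=5\cdot10^5K^2\ell$. Each occurrence of $\hat P^{[n]}u$ denotes the empirical average of $u$ at the next state over $n$ fresh sweeps.

**Algorithm 2: Model-Free Solver at Horizon $L$**

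1. Set $n=\lfloor T/(3K^2)\rfloor$, $n'=\lfloor n/(3L)\rfloor$ and $u=0$.
2. For $k=0,\dots,K-1$, set $\rho_k=2^{-k}L$ and $D=\hat P^{[n]}u$, and repeat $3L$ times:
   - $u'\leftarrow\mathrm{clip}\big(\max_a(r+\alpha D),\,u-2\rho_k/L,\,u+2\rho_k/L\big)$.
   - $D\leftarrow D+\hat P^{[n']}(u'-u)$, and then $u\leftarrow u'$.
3. Return $\hat q_L=r+\alpha\hat P^{[n]}u$ and $\hat v_L=\max_a\hat q_L$.

At most $K$ horizons are solved, and each uses at most $(2K+1)n\le T/K$ sweeps. The combined algorithm therefore uses at most $T$ sweeps, and it stores $O(SA)$ numbers. Restarting with doubled budgets removes the need to fix $T$ in advance, at a constant-factor cost in samples.

### 3.3 Theory for feasible learning

**Theorem 3.4.** *Let $\delta\in(0,1)$. On any finite MDP and with either solver, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\|\hat f-f^*\|_\infty\le\min_{L\in\mathcal L}\Big\{\frac{3B(\mathcal M)}{L}+14L\sqrt{\frac{\Lambda\max\{W_L,W_{2L}\}}{T}}\Big\}.\tag{2}$$
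*In particular, for $B,H\ge1$ and $0<\epsilon\le1$, it is $(\epsilon,\delta)$-accurate on $\mathcal C(B,H)$ if $T\ge C\Lambda B^2H\epsilon^{-4}$, and on $\mathcal C(B)$ if $T\ge C\Lambda B^{5/2}\epsilon^{-4}$.*

Unlike Theorem 3.2, this result involves $\log T$. The next theorem shows that, in expected error, such a factor cannot be avoided. For a synchronous estimator, write
$$R(\hat v;B)=\sup_{\mathcal M\in\mathcal C(B,H)}\mathbb E\,\mathrm{err}(\hat v).$$

**Theorem 3.5.** *Fix $S\ge4$, $A\ge1$, $H\ge16$ and $\beta\in(0,1/2)$. For all sufficiently large $T$ the following hold.*

*(a) For each $B\in[1,T^\beta]$, an estimator that knows $B$ and $H$ attains $R(\hat v;B)\le C(B^2H\log(SA)/T)^{1/4}$.*

*(b) Every estimator with $R(\hat v;H^2)\le T^{-(1-\beta)/4}$ satisfies, for $B=T^\beta$,*
$$R(\hat v;B)\ge c\,(\beta B^2H\log T/T)^{1/4}.$$

*(c) Algorithm 1 with the plug-in solver and $\delta=1/T$ attains $R(\hat v;B)\le C(B^2H\log T/T)^{1/4}$ simultaneously for all $B\in[1,T^\beta]$.*

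By (a), any estimator that is within a constant or polylogarithmic factor of minimax at $B=H^2$ meets the hypothesis of (b). At $B=T^\beta$ it therefore loses a factor of order $(\log T)^{1/4}$, and (c) shows that it need not lose more.

## 4 Analysis Framework

This section derives Theorems 3.1, 3.2, 3.4 and 3.5 from a few intermediate results. Those results are proved in the appendices.

**Notations.** For a deterministic policy $\pi$, we write $P_\pi$, $r_\pi$ and $v_L^\pi$ for its transition matrix, reward vector and discounted value. The vector $\mathrm{Var}_P(v)$ has entries $\mathrm{Var}(v(s'))$ with $s'\sim P(\cdot\mid s,a)$. Operations and inequalities on vectors are entrywise.

### 4.1 Framework of Analysis for the Lower Bounds

We call $(\mathcal M_0,\dots,\mathcal M_m)$ a *$\chi$-family* if three conditions hold:

- Each $\mathcal M_j$ with $j\ge1$ differs from $\mathcal M_0$ in one row of $P$, and different $j$ use different rows.
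- The changed row $p_j$ and the original row $p_0$ have the same support, and $p_j\ge p_0/2$.
- $\sum_s(p_j(s)-p_0(s))^2/p_0(s)\le\chi$.

**Lemma 4.1.** *Consider a $\chi$-family, and let $E$ be an event determined by the output of an algorithm, with $\mathbb P_0(E)\le\delta\le1/16$.*

*(a) If the algorithm is synchronous and $\mathbb P_j(E)\ge1/2$ for all $j\ge1$, then $T\ge\chi^{-1}\log(m/(8\delta))$.*

*(b) If it is adaptive and $\mathbb P_j(E)\ge1-\delta$ for all $j\ge1$, then $N\ge m\log(1/\delta)/(4\chi)$.*

The proof is in Appendix A.2. To certify that an instance lies in our classes, we must control $v_L$ at every horizon. The next lemma does this, and is proved in Appendix A.3.

**Lemma 4.2.** *Let $\pi$ be deterministic and optimal for all large $L$. Suppose that, for some vector $J$, the deviations $\Delta_k=P_\pi^kr_\pi-J$ satisfy $\Gamma:=\sum_{k\ge0}(k+1)\|\Delta_k\|_\infty<\infty$. Then $J^*=J$, $v^*=\sum_{k\ge0}\Delta_k$, and*
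$$B(\mathcal M)\le\Gamma+\sup_{L\ge1}L\|v_L-v_L^\pi\|_\infty .$$

**Proposition 4.3.** *Let $S,A,H,B,\epsilon$ be as in Theorem 3.1. There is a $\chi$-family in $\mathcal C(B,H)$ with positive transition probabilities, $m\ge SA/3$ and $\chi=C\epsilon^4/(B^2H)$, such that $\mathcal M_0\in\mathcal C(H^2,H)$. Moreover, there is a set of states on which $v^*$ is constant in $\mathcal M_0$ and has span at least $5\epsilon$ in every other member.*

The construction is in Appendix A.4.

*Proof of Theorem 3.1.* Let $\Phi(v)$ be the span of $v$ on this set of states, and let $E=\{\Phi(\hat v)>2\epsilon\}$. Since $|\Phi(\hat v)-\Phi(v^*)|\le2\,\mathrm{err}(\hat v)$, we have
$$\mathbb P_0(E)\le\mathbb P_0(\mathrm{err}>\epsilon),\qquad\mathbb P_j(E^c)\le\mathbb P_j(\mathrm{err}>\epsilon)\quad(j\ge1).\tag{3}$$
Now apply Lemma 4.1. As $SA/\delta\ge64$, we have $\log(m/(8\delta))\ge\frac15\log(SA/\delta)$. ∎

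*Proof of Theorem 3.5(b).* Let $B=T^\beta$ and $\epsilon=(c_0\beta B^2H\log T/T)^{1/4}$, where $c_0$ is a small absolute constant. For large $T$, Proposition 4.3 applies and $\epsilon\ge T^{-1/4+\beta/2}$. Since $\mathcal M_0\in\mathcal C(H^2,H)$, Markov's inequality gives
$$\mathbb P_0(\mathrm{err}>\epsilon)\le\delta:=T^{-\beta/4}\le1/16 .$$
Suppose that $\mathbb P_j(\mathrm{err}>\epsilon)\le1/2$ for all $j\ge1$. Then (3) and Lemma 4.1(a) give
$$T\ge\frac{\beta\log T}{20\chi}=\frac{T}{20Cc_0},$$
which is false for small $c_0$. Hence some $\mathcal M_j$ has expected error at least $\epsilon/2$. ∎

### 4.2 Framework of Analysis for the Upper Bounds

**Bounding the approximation error.** Extrapolation cancels the term $Lg^*$. By Definition 2.1,
$$\|2f_L-f_{2L}-f^*\|_\infty\le\frac{2B(\mathcal M)}L+\frac{B(\mathcal M)}{2L}\le\frac{3B(\mathcal M)}L.\tag{4}$$

**Bounding the estimation error.** The following proposition is proved in Appendix B.

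**Proposition 4.4.** *(a) For every $L\ge1$ and $t>0$, the plug-in solver satisfies $\|\hat f_L-f_L\|_\infty\le5L\sqrt{W_Lt/T}$ with probability at least $1-2SAe^{-t}$.*

*(b) With either solver, with probability at least $1-\delta$, every horizon $L$ solved in Algorithm 1 satisfies $\|\hat f_L-f_L\|_\infty\le L\sqrt{W_L\Lambda/T}$.*

*Proof of Theorems 3.2 and 3.5(a).* Combine (4), Proposition 4.4(a) and Lemma 2.2. With probability at least $1-4SAe^{-t}$,
$$\|2\hat f_L-\hat f_{2L}-f^*\|_\infty\le3B/L+20L\sqrt{2Ht/T}.\tag{5}$$
Theorem 3.2 follows with $t=\log(4SA/\delta)$. Integrating the tail in (5) bounds the expected error by $3B/L+CL\sqrt{H\log(SA)/T}$. The choice $L=(B^2T/(H\log(SA)))^{1/4}$, which is at least $1$ for large $T$, gives Theorem 3.5(a). ∎

*Proof of Theorem 3.4.* Work on the event of Proposition 4.4(b). Every solved horizon satisfies $16\Lambda L^2\le T$, so its error is at most $\sqrt{W_L}/4\le W_L/4$. Hence $\max\{1,\mathrm{sp}(\hat v_L)\}\in[W_L/2,3W_L/2]$, and
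$$\|\hat f_L-f_L\|_\infty\le\sigma_L\le L\sqrt{3W_L\Lambda/T}.$$
It follows that the interval $[b_L-w_L,b_L+w_L]$ contains $2f_L-f_{2L}$. By (4), the error just after step $L$ is at most $3B(\mathcal M)/L+2w_L$.

At a later step $L'$, each coordinate moves to a point between its old value and the corresponding coordinate of $2f_{L'}-f_{2L'}$. The latter is within $3B(\mathcal M)/L'$ of the target. The bound from step $L$ therefore survives all later steps. Since $2w_L\le8\sqrt3\,L\sqrt{\Lambda\max\{W_L,W_{2L}\}/T}$, we obtain (2).

For the remaining claims, let $L$ be the power of two in $[6B/\epsilon,12B/\epsilon)$. The assumed bound on $T$, together with $\epsilon\le1\le H$, places $L$ in $\mathcal L$. By Lemma 2.2, both terms in (2) are then at most $\epsilon/2$. For $\mathcal C(B)$, use (1). ∎

*Proof of Theorem 3.5(c).* For large $T$ we have $\Lambda\le100\log T$. Theorem 3.4 then gives the claimed error with probability at least $1-1/T$.

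Each clipping step moves $\hat f$ toward $b_L$, and $\|b_L\|_\infty\le2L\le\sqrt T$. Together with Lemma 2.2, this shows that $\mathrm{err}(\hat v)\le3\sqrt T$ always. The failure event thus contributes at most $3/\sqrt T$ to the expectation. ∎

## 5 Extension to Multichain MDPs

Neither Definition 2.1 nor Algorithm 1 requires the gain to be constant. Dropping this assumption raises the exponent by one.

**Theorem 5.1.** *Let $S\ge4$, $A\ge1$, $B\ge1$, $0<\epsilon\le\sqrt B/10$ and $0<\delta\le1/16$. The minimax number of sweeps for $(\epsilon,\delta)$-accuracy on $\mathcal G(B)$ is*
$$\Theta\big(B^3\epsilon^{-5}\log(SA/\delta)\big),$$
*and the same holds for accuracy up to a constant. Adaptive algorithms need $N\ge cSAB^3\epsilon^{-5}\log(1/\delta)$. If $\epsilon\le1$, then Algorithm 1 with either solver is $(\epsilon,\delta)$-accurate on $\mathcal G(B)$ once $T\ge C\Lambda B^3\epsilon^{-5}$.*

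*Proof.* For the upper bounds, repeat the proofs of Theorems 3.2 and 3.4, using $\max\{W_L,W_{2L}\}\le2L$ in place of $2H$.

For the lower bounds, set $\kappa=5\epsilon/B\le1/2$ and $\theta=10\epsilon\kappa\le1/2$. Take two absorbing states $z_0,z_1$ with rewards $0$ and $1$, and states $x_1,\dots,x_{S-2}$ with reward $1/2$. In $\mathcal M_0$, every action at $x_i$ stays there with probability $1-\kappa$ and moves to each of $z_0,z_1$ with probability $\kappa/2$. In the alternative indexed by $(i,a)$, action $a$ at $x_i$ moves to $z_1$ with probability $\kappa(1+\theta)/2$ and to $z_0$ with probability $\kappa(1-\theta)/2$. This is a $\chi$-family with $m\ge SA/2$ and
$$\chi=\kappa\theta^2=12500\,\epsilon^5/B^3 .$$

In $\mathcal M_0$ all deviations $\Delta_k$ vanish, so $v^*=0$ and $B(\mathcal M_0)=0$. In the alternative $(i,a)$, action $a$ is optimal at $x_i$ for every horizon, because $v_L(z_1)>v_L(z_0)$. The only nonzero deviation is $\Delta_k(x_i)=-\frac\theta2(1-\kappa)^k$. Lemma 4.2 gives
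$$B(\mathcal M)\le\frac{\theta}{2\kappa^2}=B,\qquad v^*(x_i)=-\frac\theta{2\kappa}=-5\epsilon,$$
and $v^*=0$ elsewhere. The proof of Theorem 3.1 now applies to the set $\{x_1,\dots,x_{S-2}\}$. ∎

## Conclusions

In terms of the constant $B$ of Jin et al. (2024a), the best possible rate for the bias function is $T^{-1/4}$ under constant gain and $T^{-1/5}$ in general. Discounted problems attain both rates, so the vanishing-discount approach loses nothing in the minimax sense. Not knowing $B$ costs a logarithmic factor in the number of samples.

Our model-free solver uses batches and variance reduction, and it incurs two more logarithmic factors than the plug-in solver. We do not know whether these two factors are necessary.

## A Technical Proofs Regarding the Lower Bounds

### A.1 Proof of Lemma 2.2

Both $v_L$ and $LJ^*$ take values in $[0,L]$, so $\|v^*\|_\infty\le L+B/L$. Take $L=\sqrt B$.

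The second claim is standard (Wei et al., 2020). By the Bellman equation, the discounted Bellman operator maps $LJ^*+v^*-\min v^*$ below itself and $LJ^*+v^*-\max v^*$ above itself. Its fixed point $v_L$ lies between these two vectors. Hence $\|v_L-LJ^*\|_\infty\le H$, and $\mathrm{sp}(v_L)\le2H$. ∎

### A.2 Proof of Lemma 4.1

(a) Let $Z_j=d\mathbb P_j/d\mathbb P_0$ and $Z=m^{-1}\sum_jZ_j$. Under $\mathbb P_0$, the $Z_j$ are independent with mean $1$ and second moment at most $(1+\chi)^T$. The Cauchy–Schwarz inequality gives
$$\tfrac14\le(\mathbb E_0[Z\mathbb 1_E])^2\le\delta\,\mathbb E_0Z^2\le\delta\,(1+e^{T\chi}/m).$$
Therefore $e^{T\chi}\ge m/(8\delta)$.

(b) Let $N_j$ count the queries to the row changed in $\mathcal M_j$. We have $\mathrm{KL}(p_0\|p_j)\le\sum_s(p_0(s)-p_j(s))^2/p_j(s)\le2\chi$. By the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\mathbb E_0[N_j]\,\mathrm{KL}(p_0\|p_j)\le2\chi\,\mathbb E_0[N_j].$$
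The Bretagnolle–Huber inequality (their Theorem 14.2) states that $\mathbb P_0(E)+\mathbb P_j(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_j)}$. Hence $2\chi\,\mathbb E_0[N_j]\ge\log(1/(4\delta))\ge\frac12\log(1/\delta)$. Sum over $j$. ∎

### A.3 Proof of Lemma 4.2

Let $h=\sum_k\Delta_k$. Then
$$v_L^\pi-LJ-h=\sum_k(\alpha^k-1)\Delta_k .$$
Since $1-\alpha^k\le k/L$, the right side has norm at most $\Gamma/L$. As $v_L=v_L^\pi$ for large $L$, this identifies $J^*=J$ and $v^*=h$. It also bounds the $v$-coordinates in Definition 2.1.

For the $q$-coordinates, use $\alpha L=L-1$ to write
$$q_L-LPJ^*-q^*=\alpha P(v_L-v_L^\pi)+P\sum_k(\alpha^{k+1}-1)\Delta_k .$$
The last term has norm at most $\Gamma/L$. ∎

### A.4 Proof of Proposition 4.3

**Construction.** Set
$$p=4/H,\qquad\kappa=30\epsilon/B,\qquad\theta=45\epsilon\kappa=1350\epsilon^2/B .$$
The assumptions give $p\le1/4$, $\kappa\le p/2$ and $\theta\le1/2$.

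There are $I=\lfloor S/2\rfloor\ge2$ pairs of states $(x_i,y_i)$, with reward $1$ at $x_i$ and $0$ at $y_i$. Under a base kernel $\bar P$, every action switches to the other state of the pair with probability $p$ and otherwise stays. In the alternative indexed by $(i,a)$, the switching probability at $(x_i,a)$ is $p(1-\theta)$ instead. The actual kernel $P$ follows $\bar P$ with probability $1-\kappa$ and jumps to a uniformly random state with probability $\kappa$.

All transition probabilities are positive, so the gain is constant. There are $m=IA\ge SA/3$ alternatives.

**Optimal policy.** Fix the alternative $(i,a)$, and let $\pi$ play $a$ at $x_i$. Actions at all other states are identical. For every $L$,
$$v_L^\pi(x_i)-v_L^\pi(y_i)=\big[1-\alpha(1-\kappa)(1-2p+\theta p)\big]^{-1}>0 .$$
Switching less often at $x_i$ is therefore better, and $\pi$ is optimal for every $L$. In $\mathcal M_0$ all policies are optimal, and the formulas below hold with $\theta=0$.

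**Membership in the class.** By induction, $P_\pi^kr_\pi-(1-\kappa)^k\bar P_\pi^kr_\pi$ is a constant vector. In a pair with switching probability $p_1$ at $x$ and $p$ at $y$,
$$\bar P_\pi^kr_\pi(s)=g+(r(s)-g)(1-p-p_1)^k,\qquad g=\frac p{p+p_1}.\tag{6}$$
Here $g=1/2$ in all pairs but the $i$-th, where $g=1/(2-\theta)\le1/2+\theta/3$.

The gain is an average of the entries of $P_\pi^kr_\pi$. Thus
$$\|\Delta_k\|_\infty\le\mathrm{sp}(\Delta_k)\le\tfrac\theta3(1-\kappa)^k+2(1-p)^k .$$
Lemma 4.2 gives
$$B(\mathcal M)\le\frac\theta{3\kappa^2}+\frac2{p^2}=\frac B2+\frac{H^2}8\le B,\qquad\mathrm{sp}(v^*)\le\frac\theta{3\kappa}+\frac2p=15\epsilon+\frac H2\le H .$$
With $\theta=0$, the same bounds show that $\mathcal M_0\in\mathcal C(H^2,H)$.

**Separation.** In $\mathcal M_0$, the bias is constant on $\{y_1,\dots,y_I\}$ by symmetry. Let $\bar p=(1-\kappa)p$, so that $\bar p\ge\kappa$. In the alternative, summing (6) against $(1-\kappa)^k$ gives, for $i'\ne i$,
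$$v^*(y_i)-v^*(y_{i'})=\frac{\bar p}{\kappa(\kappa+(2-\theta)\bar p)}-\frac{\bar p}{\kappa(\kappa+2\bar p)}\ge\frac{\theta\bar p^2}{\kappa(\kappa+2\bar p)^2}\ge\frac\theta{9\kappa}=5\epsilon .$$

**Divergence.** The changed row moves mass $\theta\bar p$ between two entries, each at least $\bar p$. We therefore have a $\chi$-family with $\chi=2p\theta^2=C\epsilon^4/(B^2H)$. ∎

### A.5 Proof of Theorem 3.3

**Construction.** Set $p=4/H$, $\eta=12p\epsilon$ and $\theta_1=288\epsilon^2/B$. Then $p\le1/4$ and $\eta,\theta_1\le1/8$.

State $y$ has reward $0$ and moves to $x$ with probability $p$ under both actions. At state $x$, action $a$ has reward $r_a$ and moves to $y$ with probability $s_a-p$, where
$$r_1=1,\quad s_1=2p,\qquad r_2=1-\eta,\quad s_2=2p(1-\eta)(1-\theta).$$
Otherwise the chain stays where it is. We take $\theta=0$ in $\mathcal M_0$ and $\theta=\theta_1$ in $\mathcal M_1$.

Both probabilities of leaving $x$ lie in $[p/2,p]$. Every stationary policy thus has second eigenvalue in $[0,1-p]$, and its mixing time is at most $\lceil p^{-1}\log4\rceil\le H$.

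**Optimal actions.** The discounted values under action $a$ are
$$v(y)=(L-1)pD_a,\qquad v(x)=v(y)+D_a,\qquad D_a=\frac{r_a}{1/L+\alpha s_a}.$$
The action with the larger $D_a$ is optimal, and
$$\frac1{D_2}-\frac1{D_1}=\frac\eta{L(1-\eta)}-2\alpha p\theta .$$
In $\mathcal M_0$, action 1 is optimal for every $L$. In $\mathcal M_1$, action 2 is optimal for $L\ge1+\eta/(p\theta_1)$.

Whenever action 1 is better, $D_1-D_2\le2\eta D_1^2/L$. Since $(L-1)p+1\le L/D_1$ and $D_1\le1/(2p)$, action 2 then loses at most $2\eta D_1\le\eta/p=12\epsilon$ in value.

**Membership in the class.** Under action $a$ the gain is $J_a=pr_a/s_a$, and $\Delta_k=(r_\pi-J_a)(1-s_a)^k$. So $\Gamma\le p^{-2}$ and $\mathrm{sp}(v^*)\le1/p\le H$. For both MDPs, Lemma 4.2 gives
$$B(\mathcal M)\le p^{-2}+12\epsilon\,(1+12\epsilon/\theta_1)=H^2/16+12\epsilon+B/2\le B .$$

**Separation and divergence.** We have $v^*(y)=-pr_a/s_a^2$ for the action $a$ that is eventually optimal. This equals $-1/(4p)$ in $\mathcal M_0$ and is at most $-(1+\eta)/(4p)$ in $\mathcal M_1$. The two values differ by at least $\eta/(4p)=3\epsilon$.

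The only changed row has leaving probability in $[3p/4,p]$ under $\mathcal M_0$, and it changes by at most $2p\theta_1$. This gives a $\chi$-family with $m=1$ and $\chi=8p\theta_1^2=C\epsilon^4/(B^2H)$. Apply Lemma 4.1(a) to $E=\{|\hat v(y)+1/(4p)|>\epsilon\}$, and use $\log(1/(8\delta))\ge\frac14\log(1/\delta)$. ∎

## B Technical Proofs Regarding the Upper Bounds

Fix a horizon $L$, and abbreviate $v=v_L$, $q=q_L$ and $W=W_L$. Maximizing over actions is nonexpansive, so it suffices to bound errors in $q$.

### B.1 A perturbation lemma

Let $\mu=\min v$, $z=v-\mu$ and $0<\lambda\le1/(4W)$. Define $\phi_\pm(t)=t\mp\lambda t^2$ and $h^\pm=\phi_\pm(z)$. On $[-1,W]$, both maps $\phi_\pm$ are increasing and $\frac32$-Lipschitz.

**Lemma B.1.** *Let $\tilde P$ be a transition kernel, let $\xi\in\mathbb R^{\mathcal S\times\mathcal A}$ and let $\psi\ge0$. Suppose that, for both signs,*
$$\pm(\tilde Ph^\pm+\xi-Ph^\pm)\le\lambda\mathrm{Var}_P(v)+\psi .$$
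*Then the solution of $\tilde q=r+\alpha(\tilde P\tilde v+\xi)$, $\tilde v=\max_a\tilde q$, satisfies $\|\tilde q-q\|_\infty\le L(3\lambda W+\psi)$.*

*Proof.* Let $X=Pz$ and $Y=q-\mu=r-\mu/L+\alpha X$. Then $0\le X\le W$ and $|Y-X|=|r-Pv/L|\le1$. Also $\max_aY=z$, so $-1\le Y\le W$. It follows that
$$|Y^2-\alpha X^2|\le|Y-X|\,|Y+X|+X^2/L\le3W .$$

The curvature of $\phi_\pm$ absorbs the variance, because $Ph^\pm=\phi_\pm(X)\mp\lambda\mathrm{Var}_P(v)$. The hypothesis thus gives $\tilde Ph^++\xi\le\phi_+(X)+\psi$. With $\omega=3\lambda W+\psi$, we obtain
$$r+\alpha\big(\tilde P(\mu+h^++L\omega)+\xi\big)\le\mu+Y-\alpha\lambda X^2+\psi+\alpha L\omega\le\mu+\phi_+(Y)+L\omega .\tag{7}$$

Since $\phi_+$ is increasing, the maximum of the right side over actions is $\mu+h^++L\omega$. The perturbed Bellman operator therefore maps this vector below itself, so $\tilde v\le\mu+h^++L\omega$. Applying (7) once more gives
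$$\tilde q\le\mu+\phi_+(Y)+L\omega\le q+L\omega .$$
The same argument with $\mu+h^--L\omega$ and reversed inequalities gives $\tilde q\ge\mu+\phi_-(Y)-L\omega\ge q-L\omega$. ∎

Now let $\hat P$ be the empirical kernel of $n$ sweeps, and let $t>0$ satisfy $Wt/n\le1/16$. Take $\lambda=\sqrt{t/(Wn)}$. For each fixed $h\in\{v,h^+,h^-\}$ and each sign, Bernstein's inequality shows that each entry of $\pm(\hat P-P)h$ is, with probability at least $1-e^{-t}$, at most
$$\sqrt{\frac{9t\,\mathrm{Var}_P(v)}{2n}}+\frac{3Wt}{2n}\le\lambda\mathrm{Var}_P(v)+\frac{2t}{\lambda n}.\tag{8}$$
With $\psi=2t/(\lambda n)$, the bound in Lemma B.1 equals $5L\sqrt{Wt/n}$.

### B.2 Proof of Proposition 4.4 for the plug-in solver

If $Wt/T>1/16$, part (a) holds because $\hat q_L$ and $q$ lie in $[0,L]$. Otherwise, apply (8) to $h^+$ with the plus sign and to $h^-$ with the minus sign. Then use Lemma B.1 with $\tilde P=\hat P$ and $\xi=0$.

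Part (b) follows by taking $t=\ell$ and a union bound over at most $T$ horizons. ∎

### B.3 Proof of Proposition 4.4 for the model-free solver

A solved horizon satisfies $16\Lambda L^2\le T$. Hence $n\ge T/(6K^2)\ge10^6L^2\ell$ and $n'\ge n/(6L)$. Put $F=5L\sqrt{W\ell/n}$.

**Concentration.** Consider epoch $k$. Let $u_0,\dots,u_{3L}$ be its iterates and $D_0,\dots,D_{3L}$ the corresponding values of $D$. Let $\hat P$ be the empirical kernel of its first batch and $\hat P_i$ that of its $i$-th inner batch. Then $D_j=Pu_j+\xi+\zeta_j$, where
$$\xi=(\hat P-P)v,\qquad\zeta_j=(\hat P-P)(u_0-v)+\sum_{i\le j}(\hat P_i-P)(u_i-u_{i-1}).$$
We use three bounds.

1. Let $\tilde v$ solve $\tilde v=\max_a(r+\alpha(P\tilde v+\xi))$. By (8) with $h=v$ and $t=\ell$, and Lemma B.1 with $\tilde P=P$, we have $\|\tilde v-v\|_\infty\le F$.
2. By Hoeffding's inequality, conditionally on the past, $\|(\hat P-P)(u_0-v)\|_\infty\le\|u_0-v\|_\infty\sqrt{2\ell/n}$.
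3. Each increment $u_i-u_{i-1}$ is determined before its batch is drawn and has norm at most $2\rho_k/L$. By the Azuma–Hoeffding inequality, the sum in $\zeta_j$ has norm at most $(2\rho_k/L)\sqrt{6L\ell/n'}\le12\rho_k\sqrt{\ell/n}$.

For the final batch, Hoeffding's inequality gives $\|(\hat P-P)v\|_\infty\le W\sqrt{\ell/(2n)}\le F$.

The whole run has at most $T$ batches. Each batch involves at most two two-sided bounds per state-action pair, and each such bound fails with probability at most $2e^{-\ell}$. All of them therefore hold with probability at least $1-4SATe^{-\ell}=1-\delta$. We work on this event.

**Halving the error.** Suppose that $\rho_k\ge4F$ and $\|u_0-v\|_\infty\le\rho_k$. Then
$$\|\zeta_j\|_\infty\le14\rho_k\sqrt{\ell/n}\le\rho_k/(10L).$$
Let $d_j=\|u_j-\tilde v\|_\infty$, so that $d_0\le5\rho_k/4$. The unclipped update $\max_a(r+\alpha D_{j-1})$ is within $\alpha d_{j-1}+\rho_k/(10L)$ of $\tilde v$.

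We have $\min\{x,b\}\le\mathrm{clip}(x,a,b)\le\max\{x,a\}$. Therefore
$$d_j\le\max\Big\{\alpha d_{j-1}+\frac{\rho_k}{10L},\ d_{j-1}-\frac{2\rho_k}L\Big\}.$$
The first term is the larger one whenever $d_{j-1}\le2\rho_k$. By induction, $d_j\le5\rho_k/4$ for all $j$, and
$$d_{3L}\le\tfrac54e^{-3}\rho_k+\rho_k/10\le\rho_k/4 .$$
Thus $\|u_{3L}-v\|_\infty\le\rho_k/4+F\le\rho_k/2=\rho_{k+1}$.

**The remaining epochs.** The initial error is at most $L=\rho_0$. Let $k^*$ be the first index with $\rho_{k^*}<4F$. We have $k^*\le K$, since $\rho_K\le L/T<F$. By the halving step, the error after $k^*$ epochs is at most $\rho_{k^*}$.

Any epoch $k$ moves $u$ by at most $6\rho_k$. The final iterate therefore satisfies $\|u-v\|_\infty\le13\rho_{k^*}\le52F$. Using the bound for the final batch,
$$\|\hat q_L-q\|_\infty\le\|u-v\|_\infty+\|(\hat P-P)v\|_\infty\le53F=265L\sqrt{W\ell/n}\le L\sqrt{W\Lambda/T}.$$
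This completes the proof of Proposition 4.4. ∎
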